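# ON THE PRICE OF NOISE IN THE OPTIMAL RECONSTRUCTION OF PARTIALLY OBSERVED FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

The optimal linear reconstruction of a random function is defined in terms of a noise-free fragment, but it has to be computed from at most $n$ noisy point values. We study the resulting excess mean squared error. For every mean-square continuous process we prove a lower bound, on average over the endpoint of the fragment, for all linear procedures and, in the Gaussian case, for all procedures. The bound is *inversely* proportional to the effective number of principal components, and its asymptotic constant $4/\pi^2$ cannot be improved. Unless the derivative of the optimal error with respect to the endpoint vanishes almost everywhere, eigenvalues of order $O(k^{-a})$ force an average excess error of order at least $n^{-1/a}$. For processes of Matérn type with $a>2$, and almost every fragment, we find the exact first-order term: noise acts like cutting a piece of explicit length from each end of the fragment. For Gaussian data of this type, a least squares procedure attains this term without knowing the covariance. It needs $T\gg n^{2/a}$ independent training fragments, a positive fraction of which cover the given fragment and a neighbourhood of the target point.

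*AMS subject classifications:* Primary 62M20, 62R10; secondary 60G25, 62H25.

*Keywords and phrases:* functional fragments, functional principal components, effective dimension, extrapolation, exact asymptotics.

## 1. Introduction

Let $X$ be a centered random function on $I_0=[0,1]$ that is observable only on $S=[A,B]$, and let $u>B$. Liebl and Kneip (preprint; published as Kneip and Liebl, 2020) show that the best linear reconstruction of $X(u)$ is

$$\tilde X_S(u)=\sum_{k\ge1}\xi_k^S\,\tilde\phi_k(u),\qquad \tilde\phi_k(u)=\mathbb E\big(\xi_k^SX(u)\big)/\lambda_k^S. \tag{1}$$

Here $\lambda_k^S>0$ and $\xi_k^S$ are the eigenvalues and scores from the functional principal component analysis (FPCA) of the fragment. We write $s^2(A,B)=\mathbb E(X(u)-\tilde X_S(u))^2$ for its error. The reconstruction is called perfect if $s^2(A,B)=0$.

In applications the fragment consists of noisy point values, so the statistical question is how closely (1) can be approached. The rates of Liebl and Kneip improve as the eigenvalues decay faster, and they approach the parametric rate. This agrees with experience from smoothing, where a function with few relevant components is easy to recover.

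We show that reconstruction obeys the opposite rule. The decisive quantity is the *innovation rate*

$$\rho^+(A,B)=-\partial s^2(A,B)/\partial B,$$

which measures the value of a slightly longer fragment. Let $R_n(S)$ be the smallest mean squared distance from (1) that a linear procedure can achieve with $n$ measurements per unit length and noise variance $\sigma^2$, even if the covariance is known. Let $\lambda_k$ be the eigenvalues of $X$ on $I_0$, and let $N(\varepsilon)=\sum_k\lambda_k/(\lambda_k+\varepsilon)$. Our main result is that, for every mean-square continuous process and every integrable weight $w\ge0$,

$$\liminf_{n\to\infty}\;N(\sigma^2/n)\int_A^uR_n([A,B])\,w(B)\,dB\;\ge\;\frac4{\pi^2}\left(\int_A^u\sqrt{w(B)\rho^+(A,B)}\,dB\right)^2. \tag{2}$$

The constant is sharp. No stationarity, smoothness or eigenvalue condition is needed. Whenever the right side is positive, $\lambda_k=O(k^{-a})$ limits the rate to $n^{-1/a}$, and exponential decay limits it to $1/\log n$.

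We also determine $R_n(S)$ itself for a class of possibly nonstationary processes of Matérn type, whose spectrum behaves like $c|\omega|^{-a}$ with $a>2$. For almost every fragment,

$$s^2(A,B)+R_n(S)=s^2(A+\delta_n,B-\delta_n)+o(\delta_n),\qquad \delta_n=\frac{1}{\sin(\pi/a)}\Big(\frac{\sigma^2}{cn}\Big)^{1/a}. \tag{3}$$

A noisy fragment is thus worth as much as a noise-free one that is shorter by $\delta_n$ at each end. For Gaussian data we attain (3) with an unknown covariance, given enough training fragments that cover $S$ and a neighbourhood of $u$.

The reconstruction literature provides consistency results and upper bounds. Kraus (2015) and Kraus and Stefanucci (2020) treat ridge reconstruction, and Ilmonen et al. (2022) treat transformed Gaussian processes. Ofner and Hörmann (2023) use factor models of growing rank and observe that their upper bound deteriorates under fast eigenvalue decay. Lower bounds in functional regression, such as those of Cardot and Johannes (2010) and Sphabmixay (2026), concern the worst case over a class of slope functions whose regularity is a free parameter. In reconstruction this regularity is dictated by the process, and (2) holds for each process separately. The identification of the covariance from fragments (Descary and Panaretos, 2019; Waghmare and Panaretos, 2022) is a different difficulty, and (2) persists when it is absent.

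The results closest to (3) come from filtering theory. For a stationary process observed on a half-line, the effect of white noise can be computed by spectral factorization (Wiener, 1949; Yovits and Jackson, 1955). For Markov models it follows from the Kalman–Bucy equations. Afterman et al. (2019) find the small-noise error at the endpoint $u=B$ for fractional Ornstein–Uhlenbeck processes, with a similar sine factor. To our knowledge, (2) has no counterpart in that literature, and (3) is new for extrapolation from a bounded interval without a Markov structure.

Section 2 contains the general lower bound. Section 3 defines the estimator, and Section 4 gives the exact asymptotics. Section 5 works out examples and Section 6 concludes. Auxiliary results and proofs are in Appendices A and B.

## 2. Limits of optimal reconstruction

We use the following model throughout.

**A1** (Model) The process $X$ is centered and mean-square continuous on $I_0$, with covariance function $\gamma$. The points $U_1,\dots,U_n$ are i.i.d. uniform on $I_0$. The errors $e_i$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Process, points and errors are independent. The pair $(U_i,Y_i)$, with $Y_i=X(U_i)+e_i$, is recorded if $U_i\in S$.

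By the *Gaussian case* we mean that both $X$ and the errors are Gaussian.

Let $H$ be the closed linear span of the variables $X(v)$, with $\langle x,x'\rangle=\mathbb E(xx')$ and norm $|\cdot|$. Let $H_S$ be the closed span of those with $v\in S$. Then $\tilde X_S(u)$ is the orthogonal projection of $X(u)$ onto $H_S$. We write $\|\cdot\|$ for the $L^2$ norm of a function and $X(\beta)=\int\beta(v)X(v)\,dv$.

The function $s^2$ is monotone in each argument. Hence, for fixed $A$, the rate $\rho^+(A,B)\ge0$ exists for almost every $B$ and is integrable. We define $\rho^-=\partial s^2/\partial A\ge0$ likewise.

The *excess error* is

$$R_n(S)=\inf\,\mathbb E\Big(\sum_{U_i\in S}w_iY_i-\tilde X_S(u)\Big)^2,$$

where the weights may depend on the recorded points and on $\gamma$. By orthogonality, the best error for $X(u)$ itself is $s^2(A,B)+R_n(S)$. The continuous counterpart of $R_n(S)$ is

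$$D_\varepsilon(S)=\min_{\beta\in L^2(S)}\Big\{|\tilde X_S(u)-X(\beta)|^2+\varepsilon\|\beta\|^2\Big\}=\sum_k\frac{\varepsilon}{\lambda_k^S+\varepsilon}\,\lambda_k^S\tilde\phi_k(u)^2. \tag{4}$$

The first inequality in the next lemma is a version of an argument of Opper and Vivarelli (1999).

**Lemma 2.1.** *Under A1, $R_n(S)\ge D_{\sigma^2/n}(S)$. In the Gaussian case, every estimator $\hat X$ based on the recorded data and on independent side information satisfies*

$$\mathbb E(\hat X-\tilde X_S(u))^2\ge R_n(S),\qquad \mathbb P\Big((\hat X-\tilde X_S(u))^2\ge\tfrac1{16}D_{\sigma^2/n}(S)\Big)\ge\tfrac13.$$

*The same holds for every design, independent of process and errors, whose expected counting measure on $S$ is at most $n$ times Lebesgue measure.*

The last sentence covers $n$ points drawn from a bounded density on $S$, with $n$ replaced by a constant multiple.

### 2.1. The general lower bound

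**Theorem 2.1** (Lower bound for every process). *Assume A1, fix $0\le A<u\le1$, and let $w\ge0$ be integrable on $(A,u)$.*

*(a) Put $F(B)=\gamma(u,u)-s^2(A,B)$, and let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of the kernel $F(\min(B,B'))$ on $L^2(w)$. For every $n$,*

$$\int_A^uR_n([A,B])\,w(B)\,dB\ge\sum_{k>\lceil N(\sigma^2/n)\rceil}\mu_k .$$

*(b) Inequality (2) holds. Both (a) and (2) remain true with $D_{\sigma^2/n}$ in place of $R_n$.*

*(c) Inequality (2) is false with any constant larger than $4/\pi^2$, even in the Gaussian case.*

*Remarks on Theorem 2.1.* As $B$ grows, $\tilde X_{[A,B]}(u)$ has orthogonal increments. Its covariance is that of a time-changed Brownian motion, however smooth $X$ may be. The data resolve about $N$ directions of $H$, and $N$ directions approximate a Brownian motion only up to a squared error of order $1/N$. This is the content of (a), whose form recalls the bound of Micchelli and Wahba (1981). For constant $w$ and $\rho^+$, part (a) yields the constant $1/\pi^2$. The further factor four in (b) comes from the fact that a fragment contains no information about later increments.

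Let $M_n$ be the smallest integrated mean squared error with which $X$ can be recovered linearly when all $n$ points in $I_0$ are recorded.

**Corollary 2.1.** *In the setting of Theorem 2.1, put $\bar R_n=\int R_n([A,B])w(B)\,dB$ and $\Lambda_w=\int\sqrt{w\rho^+}\,dB$.*

*(a) Suppose $\Lambda_w>0$. If $\lambda_k=O(k^{-a})$ with $a>1$, then $\liminf n^{1/a}\bar R_n>0$. If $\lambda_k$ decays exponentially, then $\liminf(\log n)\bar R_n>0$.*

*(b) $\liminf nM_n\bar R_n\ge4\sigma^2\Lambda_w^2/\pi^2$.*

*(c) For almost every $B$ with $\rho^+(A,B)>0$,*

$$\limsup_{n\to\infty} N(\sigma^2/n)\,D_{\sigma^2/n}([A,B])>0.$$

By (b), if $\Lambda_w>0$, the smoothing error and the excess reconstruction error cannot both be $o(n^{-1/2})$. Part (c) connects fast rates with perfect reconstruction. Suppose that $s^2(A,\cdot)$ is absolutely continuous on $[B_0,u]$ and that $R_n([A,B])=o(1/N(\sigma^2/n))$ for almost every $B$ in that interval. Then $\rho^+$ vanishes almost everywhere there, so $s^2(A,B_0)=s^2(A,u)=0$.

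### 2.2. Consequences for FPCA-based rates

Take $\lambda_k=O(k^{-a})$ with $a>2$, a large training sample and $K\asymp n^{1/a}$ components. Theorem 5.2 of the preprint of Liebl and Kneip then states an estimation error $O_p(n^{1/a-1/2})$.

For independent Gaussian curves, Lemma 2.1 and Corollary 2.1(c) show that no estimator has error $o_p(n^{-1/(2a)})$ at almost any $B$ with $\rho^+>0$. For $a>3$ the stated rate is therefore unattainable at such endpoints. Its derivation bounds $\tilde\phi_k$ uniformly in $k$, and Theorem 4.1(b) shows how this bound fails. More generally, conditions that yield an error $o_p(n^{-1/(2a)})$ for almost every $B$ must force $\rho^+=0$ almost everywhere. Finite-dimensional models are an example.

## 3. Estimation

Fix $S$, a point $u\in(B,1)$, and an open interval $I_u\subset I_0\setminus S$ containing $u$. The covariance is now unknown.

**A2** (Training sample) We observe $T$ further independent copies of the model in A1, recorded on intervals $S_1,\dots,S_T$. The intervals are i.i.d., independent of everything else, and satisfy $\mathbb P(S_t\supset S\cup I_u)>0$.

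No curve has to be observed on all of $I_0$. The estimator has two steps.

**Step 1.** Fix an integer $d_0\ge1$ and divide $S$ into $K=\lceil\sqrt{\min(n,T)}\rceil$ cells of equal length. Let $b(v)\in\mathbb R^{d}$, $d=d_0K$, collect the $L^2$-normalized Legendre polynomials of degree less than $d_0$ on the cells. Put $b=0$ outside $S$. For each curve compute

$$\hat G=\frac1n\sum_ib(U_i)b(U_i)^\top,\qquad Z=\hat G^{-1}\frac1n\sum_ib(U_i)Y_i .$$

Set $Z=0$ instead if the event $\Omega=\{\|\hat G-I\|_{\rm op}\le1/2\}$ fails.

**Step 2.** Use the training curves with $S_t\supset S\cup I_u$. Let $V_t$ be the measurement at the design point in $I_u$ nearest to $u$, with $V_t=0$ if there is none. Let $\hat\theta$ be a least squares coefficient vector of $V_t$ on $Z_t$. The estimator is $\hat X(u)=\hat\theta^\top Z$.

The regressors of the training curves carry the same noise as those of the new curve. Ordinary least squares therefore supplies the right amount of shrinkage, and $\sigma^2$ need not be known.

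## 4. Asymptotic results

Write $\alpha=a/2$, and let $\mathbb H^\alpha$ denote the $L^2$ Sobolev space of order $\alpha$.

**A3** (Smoothness) For some $a>2$, the functions $v\mapsto\langle X(v),x\rangle$ with $|x|\le1$ form a bounded subset of $\mathbb H^{\alpha}(I_0)$.

For the next assumption, let $f(\omega)=c(1+\omega^2)^{-\alpha}$ with $c>0$. Equip the real distributions in $\mathbb H^{-\alpha}(\mathbb R)$ with the inner product

$$\langle\beta,\beta'\rangle_0=\frac1{2\pi}\int\hat\beta\,\overline{\hat\beta'}f\,d\omega,\qquad \hat\beta(\omega)=\int\beta(t)e^{-i\omega t}dt.$$

Let $\mathcal H_S$ be the subspace of distributions supported in $S$. Let $\boldsymbol\delta_v$ be the point mass at $v$, and let $\tau_h$ be translation by $h$.

**A4** (Matérn type) For some $a>2$ and $c>0$,

$$\gamma(v,v')=\langle(I+\Delta)\boldsymbol\delta_v,\boldsymbol\delta_{v'}\rangle_0 .$$

Here $\Delta$ is compact and self-adjoint on $\mathcal H_{I_0}$, and $I+\Delta$ is positive and invertible. Moreover, as $h\to0$,

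$$\langle\Delta\tau_h\beta,\tau_h\beta'\rangle_0-\langle\Delta\beta,\beta'\rangle_0=o(|h|^{1/2}),$$

uniformly over unit vectors $\beta,\beta'$ that lie in $\mathcal H_{I_0}$ together with their translates.

*Remarks on Assumption A4.* Assumption A4 implies A3. It holds for every stationary process whose spectral density $f_1$ is such that $f_1/f$ is bounded, bounded away from zero, and tends to one at infinity. Indeed, $\Delta$ is then the compression of the Fourier multiplier $f_1/f-1$. Its quadratic form is translation invariant, and it is compact because the supports are bounded.

One may also add any uncorrelated, possibly nonstationary, process $X_1$ with $\mathbb E\|X_1\|^2_{\mathbb H^{\alpha+1}(I_0)}<\infty$. Its covariance form is bounded in the $\mathbb H^{-\alpha-1}$ norm, so it is compact and changes by $O(|h|)$ under translation.

Being monotone in each variable, $s^2$ is totally differentiable at almost every $(A,B)$ (Chabrillac and Crouzeix, 1987).

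**Theorem 4.1** (Exact price of noise and of truncation). *Assume A1 and A4. Let $0<A<B<u<1$, and let $s^2$ be totally differentiable at $(A,B)$. Put $\rho=\rho^+(A,B)+\rho^-(A,B)$.*

*(a) $R_n(S)=\rho\,\delta_n+o(n^{-1/a})$, with $\delta_n$ as in (3). Equivalently, (3) holds.*

*(b) The mean squared error of truncating (1) after $K$ terms is*

$$\sum_{k>K}\lambda_k^S\tilde\phi_k(u)^2=\frac{a\rho\,(B-A)}{\pi^2K}+o(1/K).$$

*Remarks on Theorem 4.1.* If $\rho>0$, halving the excess error asymptotically takes $2^a$ times as many measurements. The truncation error is then of order $1/K$ for every $a>2$. Bounded $\tilde\phi_k(u)$ would give $O(K^{1-a})$, so the extrapolated eigenfunctions are unbounded.

**Theorem 4.2** (Attainment with unknown covariance). *Assume A1–A3, the Gaussian case and $d_0\ge a/2$. Let $n,T\to\infty$, and let $\hat R$ be the mean of $(\hat X(u)-\tilde X_S(u))^2$ given the training sample.*

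*(a) If $T/n^{2/a}\to\infty$, then*

$$R_n(S)\le\hat R\le(1+o(1))R_n(S)+O_p(T^{-1/2}+n^{-1}).$$

*(b) If the assumptions of Theorem 4.1 also hold, with the same $a$, then $\hat R=O_p(n^{-1/a}+T^{-1/2})$. If in addition $T/n^{2/a}\to\infty$, then $\hat R=\rho\,\delta_n+o_p(n^{-1/a})$.*

The estimator uses neither $c$ nor $\sigma^2$, and only an upper bound on $a$.

## 5. Examples

**Integrated Brownian motion.** Here $s^2(A,B)=(u-B)^3/3$, so $\rho^+=(u-B)^2$, and $\lambda_k\asymp k^{-4}$. By Corollary 2.1, the average excess error is at least of order $n^{-1/4}$.

**Matérn processes.** Let $X$ be stationary with spectral density $f$. If $a=4$, the pair $(X,X')$ is Markov in the wide sense. This gives $\rho^-=0$ and $\rho^+=c(u-B)^2e^{-2(u-B)}$, so

$$R_n(S)\sim\sqrt2\,c^{3/4}(u-B)^2e^{-2(u-B)}(\sigma^2/n)^{1/4}.$$

This agrees with the Kalman–Bucy error for the slope at $B$.

Theorem 4.1 is also nondegenerate for every real $a>3$, with or without a Markov property. The error $s^2$ is Lipschitz in $u$ and invariant under joint shifts of $(A,B,u)$. A dilation by $1+\eta$ changes $f$, and hence $s^2$, by a factor $1+O(\eta)$. Thus $s^2$ is locally Lipschitz in $(A,B)$. It is positive for $B<u$ and tends to zero as $B\to u$. Hence $\rho^+>0$ on a set of positive measure.

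**Arbitrarily fast decay.** Let $W$ be a Brownian motion, let $(t_k)$ enumerate the rationals in $(0,1)$, and let $c_k>0$ be summable. Put

$$X(v)=\sum_kc_kW(t_k)(v-t_k)_+ .$$

The jumps of the derivative reveal the values $W(t_k)$, so $H_{[0,B]}$ is the closed span of $W$ on $[0,B]$. It follows that, for almost every $B<u$,

$$\rho^+(0,B)=\Big(\sum_{B<t_k<u}c_k(u-t_k)\Big)^2>0 .$$

On the other hand, $\lambda_k\le(\sum_{j\ge k}c_j)^2$. So Corollary 2.1(a) is not vacuous for exponential decay. By (2), faster decay of $c_k$ makes the convergence arbitrarily slow.

## 6. Conclusion

When longer fragments improve the optimal reconstruction at a positive rate, a small effective dimension is an obstacle to estimating it. Inequality (2) quantifies this for every mean-square continuous process. For processes of Matérn type, the loss is equivalent to shortening the fragment by $\delta_n$ at both ends.

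The lower bounds do not cover nonlinear procedures for non-Gaussian data, or procedures that exploit dependence between curves. The estimator requires some training fragments that cover both $S$ and a neighbourhood of $u$.

## APPENDIX A: AUXILIARY RESULTS

We write $y=\tilde X_S(u)$, and $C$ for constants that may change from line to line. We use standard facts on outer functions and Hardy spaces of the right half-plane (Dym and McKean, 1976, Ch. 2).

**Lemma A.1.** *Let $m>0$ be even and bounded, with $\int|\log m|\,\omega^{-2}d\omega<\infty$. Let $\Phi(\omega)$ be the boundary value at $p=i\omega$ of the outer function*

$$O(p)=\exp\Big(\frac1{2\pi}\int\frac{p\log m(\omega)}{p^2+\omega^2}d\omega\Big),\qquad \operatorname{Re}p>0,$$

*so that $|\Phi|^2=m$. Then $\Phi=1-i\omega\hat\psi$ for a real $\psi\in L^2(0,\infty)$, and*

$$\|\psi\|^2=\frac1{2\pi}\int\frac{|1-\Phi|^2}{\omega^2}d\omega=\frac1{2\pi}\int\frac{m-1-\log m}{\omega^2}d\omega .$$

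*Proof.* We have $|1-\Phi|^2=m-1+2(1-\operatorname{Re}\Phi)$. For $x>0$, Poisson's formula gives

$$\frac1{2\pi}\int\frac{|1-\Phi|^2}{x^2+\omega^2}d\omega=\frac1{2\pi}\int\frac{m-1}{x^2+\omega^2}d\omega+\frac{1-O(x)}x .$$

Let $x\downarrow0$. The last term tends to $-(2\pi)^{-1}\int\omega^{-2}\log m$. Since $|m-1|\le C|\log m|$, the integral identity follows.

The functions $(1-O(p))/(p+x)$ lie in the Hardy space, and their boundary values converge in $L^2$ to $(1-\Phi)/(i\omega)$. The Paley–Wiener theorem yields $\psi$. It is real because $O(\bar p)=\overline{O(p)}$. □

**Lemma A.2.** *Assume A1, A3 and $d_0\ge\alpha$. Define $Z$ as in Section 3 with any $K\le\lceil\sqrt n\rceil$, and let $n,K\to\infty$. The following holds uniformly over intervals $S$ whose length is bounded away from zero.*

*(a) $\min_\theta\mathbb E(y-\theta^\top Z)^2\le CD_{1/n+K^{-a}}(S)+o(1/n)$. If $K^{-a}=o(1/n)$, the minimum is at most $(1+o(1))D_{\sigma^2/n}(S)+o(1/n)$. In particular,*

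$$R_n(S)=(1+o(1))D_{\sigma^2/n}(S)+o(1/n). \tag{5}$$

*(b) In the Gaussian case, eventually $\mathbb E(ZZ^\top)$ is invertible and $\mathbb E(\theta^\top Z)^4\le C(\mathbb E(\theta^\top Z)^2)^2$ for all $\theta$.*

*Proof.* Let $\Pi$ be the $L^2(S)$ projection onto the piecewise polynomials. By A3 and Sobolev embedding, $|X(v)-X(v')|^2\le C|v-v'|^{1+\kappa}$ for some $\kappa>0$. The projection $\Pi$ acts cell by cell, reproduces constants and is bounded in the supremum norm. Hence

$$|X(v)-\Pi X(v)|^2\le CK^{-1-\kappa},\qquad v\in S.$$

The standard bound $\|g-\Pi g\|\le CK^{-\alpha}\|g\|_{\mathbb H^\alpha}$ gives, by duality, $|X(\beta)-X(\Pi\beta)|\le CK^{-\alpha}\|\beta\|$.

The matrix $\hat G$ is block diagonal with mean $I$. Its entries are averages of variables whose size and variance are at most $CK$. Bernstein's inequality gives

$$\mathbb P(\|\hat G-I\|_{\rm op}>x)\le CK\exp(-x^2n/(CK)),\qquad 0<x\le1.$$

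Thus $\hat G\to I$ in probability and $\mathbb P(\Omega^c)=o(1/n)$.

On $\Omega$ we have

$$\theta^\top Z=X(\theta^\top b)+\theta^\top\hat G^{-1}\zeta+\nu,\qquad \zeta=\frac1n\sum_ib(U_i)(X-\Pi X)(U_i). \tag{6}$$

Given the design, the noise term $\nu$ is orthogonal to $H$ and has variance $\sigma^2n^{-1}\theta^\top\hat G^{-1}\theta$.

As a function of the design, $\zeta$ is an average of i.i.d. elements of $H^d$. They have mean $\int_Sb\,(X-\Pi X)=0$ and squared norm at most $CK^{-\kappa}$. Therefore $\mathbb E\|\zeta\|_{H^d}^2=o(1/n)$ and $\mathbb E\|\zeta\|_{H^d}^4=o(1/n^2)$.

Given $\beta\in L^2(S)$, choose $\theta$ with $\theta^\top b=\Pi\beta$. Then (6) yields

$$\mathbb E(y-\theta^\top Z)^2\le\Big(|y-X(\beta)|+\big(CK^{-\alpha}+o(n^{-1/2})\big)\|\beta\|\Big)^2+(1+o(1))\frac{\sigma^2}n\|\beta\|^2+o(1/n).$$

Inserting the minimizers in (4) proves both bounds in (a). The choice $K=\lceil\sqrt n\rceil$ and Lemma 2.1 give (5).

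For (b), put $q=|X(\theta^\top b)|^2+\|\theta\|^2/n$. Given the design, $\theta^\top Z$ is centered Gaussian. By (6), its variance on $\Omega$ lies between

$$q/C-4\|\theta\|^2\|\zeta\|_{H^d}^2\qquad\text{and}\qquad Cq+8\|\theta\|^2\|\zeta\|_{H^d}^2 .$$

Hence eventually $\mathbb E(\theta^\top Z)^2\ge q/C$ and $\mathbb E(\theta^\top Z)^4\le Cq^2$. □

## APPENDIX B: PROOFS

Let $G_S=\int_SX(v)\otimes X(v)\,dv$, an operator on $H$. It vanishes on $H_S^\perp$. Its nonzero eigenvalues are the $\lambda_k^S$, with eigenvectors $\xi_k^S$. Thus

$$D_\varepsilon(S)=\langle y,(I+G_S/\varepsilon)^{-1}y\rangle .$$

### Proof of Lemma 2.1

Put $\varepsilon=\sigma^2/n$ and $D=D_\varepsilon(S)$. We may assume $D>0$. Given the design, the best linear error is

$$R_U=\langle y,(I+G_U/\sigma^2)^{-1}y\rangle,\qquad G_U=\sum_{U_i\in S}X(U_i)\otimes X(U_i).$$

Let $x=(I+G_S/\varepsilon)^{-1}y$ and $q_U=\langle x,(I+G_U/\sigma^2)x\rangle$. The Cauchy–Schwarz inequality gives $R_U\ge D^2/q_U$. Since $\mathbb EG_U\le nG_S$, we have $\mathbb Eq_U\le D$. Jensen's inequality yields $\mathbb ER_U\ge D$, and Markov's inequality yields $\mathbb P(R_U\ge D/2)\ge1/2$.

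In the Gaussian case, $y$ is conditionally normal given the data, with variance $R_U$. This proves the bound in mean square. If $R_U\ge D/2$, an interval of length $\sqrt D/2$ has conditional probability at most $1/(2\sqrt\pi)<1/3$. The bound in probability follows. □

### Proof of Theorem 2.1, part (a)

By Lemma 2.1, it suffices to prove (a) and (b) for $D_\varepsilon$. Write $y_B=\tilde X_{[A,B]}(u)$, $D(B)=D_\varepsilon([A,B])$ and $N=N(\varepsilon)$.

The operator $Q=G_{I_0}(G_{I_0}+\varepsilon)^{-1}$ satisfies $0\le Q\le I$ and $\operatorname{tr}Q=N$. Let $z\perp H_{[A,B]}$ and $x=y_B+z$. Since $G_{[A,B]}\le G_{I_0}$,

$$D(B)+|z|^2=\langle x,(I+G_{[A,B]}/\varepsilon)^{-1}x\rangle\ge\langle x,(I-Q)x\rangle. \tag{7}$$

For a positive trace-class operator $M$ with eigenvalues $\mu_k(M)$, define

$$t_h(M)=\sum_k\min(\mu_k(M),h^2).$$

In an eigenbasis of $M$, the diagonal entries of $Q$ lie in $[0,1]$ and sum to $N$. Hence

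$$\operatorname{tr}((I-Q)M)\ge t_h(M)-h^2N. \tag{8}$$

Take $z=0$ and $M=\int y_B\otimes y_B\,w(B)\,dB$. Because $\langle y_B,y_{B'}\rangle=F(\min(B,B'))$, the nonzero eigenvalues of $M$ are those in the theorem. Integrating (7) and using (8) with $h^2=\mu_{\lceil N\rceil}$ proves (a). The case $N=0$ is trivial. □

### Proof of Theorem 2.1, part (b)

We use (7) with a nonzero $z$ built from the increments of $y_B$ just after $B$. Write $\rho(B)=\rho^+(A,B)$. We may assume $\Lambda_w>0$.

*Step 1: Reduction to homogeneous pieces.* Fix $0<\eta<\Lambda_w$. There are finitely many Borel sets $E_i$, contained in disjoint intervals, and numbers $q_i>0$ such that:

- the singular part of $dF$ gives no mass to $E_i$;
- $\rho>0$ and $w\ge q_i\rho$ on $E_i$;
- the numbers $\ell_i=\int_{E_i}\rho$ are positive, and $\Lambda:=\sum_i\sqrt{q_i}\,\ell_i\ge\Lambda_w-\eta$.

To obtain them, approximate $\sqrt{w/\rho}$ from below in $L^1(\rho\,dB)$ by a simple function. By inner regularity, its nonzero level sets may be taken compact, contained in $\{\rho>0\}$ and null for the singular part. These sets have positive distances from each other. Now cut $(A,u)$ into sufficiently short intervals.

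The process $y_B$ has orthogonal increments. Its right-continuous version defines an isometric integral $\varphi\mapsto\int\varphi\,dy$ from $L^2(dF)$ into $H$. Put $\vartheta_i(B)=\int_{E_i\cap(A,B]}\rho$ and

$$J_i\varphi=\int_{E_i}\varphi(\vartheta_i(v))\,dy_v,\qquad\varphi\in L^2[0,\ell_i].$$

The $J_i$ are isometries with mutually orthogonal ranges. In particular, $H$ is infinite-dimensional, so $N(\varepsilon)\to\infty$ as $\varepsilon\to0$.

Every $B\in E_i$ is a continuity point of $F$. With $s=\vartheta_i(B)$ we have:

- $J_i^*y_B=1_{[0,s]}$;
- $J_j^*y_B$ is a constant function for $j\ne i$;
- $J_i\varphi\perp H_{[A,B]}$ whenever $\varphi$ vanishes on $[0,s]$.

*Step 2: Test vectors.* Fix a real $\psi\in C_c^\infty(0,\infty)$. Put $\Phi=1-i\omega\hat\psi$ and $h_i=h/\sqrt{q_i}$. For $B\in E_i$ and $s=\vartheta_i(B)$, define

$$z_B=J_i\big[\psi((\cdot-s)/h_i)\big],\qquad x_B=y_B+z_B .$$

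Then $z_B\perp H_{[A,B]}$ and $|z_B|^2\le h_i\|\psi\|^2$. With $M=\sum_iq_i\int_{E_i}x_B\otimes x_B\,\rho(B)\,dB$, inequalities (7) and (8) give

$$\int D(B)w(B)\,dB\ge t_h(M)-h\Lambda\|\psi\|^2-h^2N. \tag{9}$$

*Step 3: The spectrum of $M$.* Let $\Pi_i$ be the projection of $L^2[0,\ell_i]$ onto the orthogonal complement of the affine functions. The map $x\mapsto(\Pi_jJ_j^*x)_j$ is a contraction. For $B\in E_i$, only the $i$th component of the image of $x_B$ can be nonzero. By the min–max principle,

$$t_h(M)\ge\sum_it_h(q_i\Pi_iL_iL_i^*\Pi_i),$$

where $L_i$ is the integral operator on $L^2[0,\ell_i]$ with kernel

$$L_i(t,s)=1\{t\le s\}+\psi((t-s)/h_i).$$

Let $g_i$ be the $\ell_i$-periodic function equal to $t/\ell_i+\psi(t/h_i)$ on $[0,\ell_i)$. For small $h$, almost everywhere,

$$g_i(t-s)=L_i(t,s)+(t-s)/\ell_i+\psi((t-s+\ell_i)/h_i).$$

The projection $\Pi_i$ annihilates the second term. The third has Hilbert–Schmidt norm $O(h)$.

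Let $C_i$ be periodic convolution with $g_i$. Its singular value at the frequency $\omega_k=2\pi k/\ell_i\neq0$ is

$$\Big|h_i\hat\psi(h_i\omega_k)-\frac1{i\omega_k}\Big|=\frac{|\Phi(h_i\omega_k)|}{|\omega_k|}.$$

Convergence of Riemann sums gives

$$t_h(q_iC_iC_i^*)=\frac{h\sqrt{q_i}\,\ell_i}{2\pi}\int\min\big(|\Phi|^2/\omega^2,1\big)\,d\omega+o(h).$$

Compression by $\Pi_i$ lowers this by at most $2h^2$, by interlacing. The $\ell^2$ distance between the singular values of two operators is at most their Hilbert–Schmidt distance (Mirsky, 1960). So the third term changes $\sqrt{t_h}$ by $O(h)$, and hence $t_h$ by $O(h^{3/2})$. Inequality (9) becomes

$$\int D(B)w(B)\,dB\ge h\Lambda\,\mathcal J(\psi)-h^2N+o(h), \tag{10}$$

where

$$\mathcal J(\psi)=\frac1{2\pi}\int\min\big(|\Phi|^2/\omega^2,1\big)\,d\omega-\|\psi\|^2 .$$

The remainder does not depend on $\varepsilon$. If $\mathcal J(\psi)>0$, the choice $h=\Lambda\mathcal J(\psi)/(2N)$ gives

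$$\liminf_{\varepsilon\to0}N\int D(B)w(B)\,dB\ge\Lambda^2\mathcal J(\psi)^2/4 .$$

*Step 4: Optimization.* Since $|\Phi|/|\omega|=|(i\omega)^{-1}-\hat\psi|$, the functional $\mathcal J$ is continuous on $L^2(0,\infty)$. We may therefore use the function $\psi$ of Lemma A.1 with $m=\min(\max(1,\omega^2),L^2)$, where $L>1$. It gives

$$\mathcal J(\psi)=\frac1\pi\Big(1+\int_1^\infty\frac{1+\log m}{\omega^2}d\omega\Big)=\frac{4-2/L}\pi .$$

Let $L\to\infty$ and $\eta\to0$. □

### Proof of Theorem 2.1, part (c)

*Construction.* Let $r_*=\min(1,\omega^{-2})$ and $F_*=r_*/(1-r_*)\in(0,\infty]$. For $L>1$, put $F_L=\min(F_*,L^4)$ on $1/L\le|\omega|\le L$, and $F_L=\omega^{-4}$ elsewhere. Define $r_L=F_L/(1+F_L)$ and $m_L=\omega^4F_L\in[1,L^8]$.

We have $(1+\omega^4)^{-1}\le r_L\le r_*$, and $r_L\to r_*$ as $L\to\infty$. By dominated convergence,

$$\nu_L:=\frac1{2\pi}\int r_L\,d\omega\to\frac2\pi,\qquad d_L:=-\frac1{2\pi}\int\frac{\log r_L}{\omega^2}d\omega\to\frac2\pi .$$

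Choose integers $n_j$ with $n_{j+1}/n_j\to\infty$, and put $\varepsilon_j=h_j^4=\sigma^2/n_j$. We take them so far apart that the bands $1/L\le h_j|\omega|\le L$ are disjoint. Define

$$f_*(\omega)=(1+\omega^2)^{-2}\prod_jm_L(h_j\omega),\qquad f_j(\omega)=f_*(\omega/h_j)/\varepsilon_j .$$

Then $f_j\to F_L$ pointwise for $\omega\neq0$, and $1\le(h_j^2+\omega^2)^2f_j\le L^8$.

Let $g\in L^2(0,\infty)$ be real with outer Laplace transform and $|\hat g|^2=f_*$. Let $W$ be a Brownian motion. Fix a small $\eta>0$ and a smooth $\chi$ that vanishes on $[0,1-\eta]$ and has $\chi(1)=1$. Put

$$X^\circ(v)=\int_0^vg(v-t)\,dW(t),\qquad X(v)=X^\circ(v)+\chi(v)\big(W(1)-X^\circ(1)\big).$$

Take $A=0$, $u=1$ and $w=1_{[\eta,1-\eta]}$.

The covariance operator of $X^\circ$ is dominated by that of the stationary process $X^*$ with spectral density $f_*$. Hence $X$ satisfies A3 with $a=4$. Also, by interlacing, its effective dimension exceeds that of $X^*$ by at most one.

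*The excess error.* Let $\kappa$ be smooth and compactly supported on $[0,\infty)$, with $\kappa=1$ on $[0,1]$. Then $|\hat\kappa|^2\le C/(1+\omega^2)$, and $\omega^2|\hat\kappa|^2\to1$ at infinity.

Let $\Psi$ be the function of Lemma A.1 with $|\Psi|^2=r_L$. The quotient $\Psi(h_j\cdot)/\hat g$ is outer with bounded modulus. So $\hat\beta=\Psi(h_j\cdot)\hat\kappa/\hat g$ defines a function $\beta\in L^2(0,\infty)$.

For $B\le1-\eta$, let $\beta_B=\beta(B-\cdot)$ on $[0,B]$. Then $X(\beta_B)=\int_0^B(g*\beta)(B-t)\,dW(t)$, and

$$\begin{aligned}|W(B)-X(\beta_B)|^2+\varepsilon_j\|\beta_B\|^2&\le\|\kappa-g*\beta\|^2+\varepsilon_j\|\beta\|^2\\&=\frac{h_j}{2\pi}\int\Big(|1-\Psi|^2+\frac{r_L}{f_j}\Big)\frac{|\hat\kappa(\omega/h_j)|^2}{h_j^2}d\omega .\end{aligned}$$

The integrand is dominated by $C|1-\Psi|^2/\omega^2+Cr_L(1+\omega^2)$, which is integrable. It tends to $(|1-\Psi|^2+1-r_L)/\omega^2$. By Lemma A.1, the bound equals $h_j(d_L+o(1))$.

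In particular, $W(B)\in H_{[0,B]}$. Since $W(1)-W(B)\perp H_{[0,B]}$, we get $y_B=W(B)$ and $\rho^+=1$. By (5),

$$R_{n_j}([0,B])\le h_j(d_L+o(1))$$

uniformly on the support of $w$.

*The effective dimension.* For any Hilbert–Schmidt operator $\mathcal L$ on $L^2(I_0)$, the effective dimension of $X^*$ is at most

$$\varepsilon^{-1}\mathbb E\|X^*-\mathcal LX^*\|^2+\|\mathcal L\|_{\rm HS}^2 .$$

This follows by expanding in the eigenfunctions of $X^*$ and minimizing term by term.

Let $\mathcal L$ be a kernel smoother with bandwidth $h_j$. In the interior, use an even $k\in C_c^\infty$ with $\int k=1$. Within $O(h_j)$ of the boundary, use one-sided smooth kernels with integral one and first moment zero. A point at which the kernel $k$ is used contributes

$$\frac1{2\pi h_j}\int\big(|1-\hat k|^2f_j+|\hat k|^2\big)\,d\omega .$$

For all these kernels, $|1-\hat k|^2f_j\le C\min(1,\omega^{-4})$. So the boundary contributes $O(1)$ in total, and

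$$\limsup_j h_jN(\varepsilon_j)\le\frac1{2\pi}\int\big(|1-\hat k|^2F_L+|\hat k|^2\big)\,d\omega .$$

At $\hat k=r_L$ the right side equals $\nu_L$, and admissible kernels approach this value. Indeed, fix one such kernel $k_0$. Then $r_L-\hat k_0=\omega^2\hat q$ for an even $q\in\mathbb H^2(\mathbb R)$. Approximate $q$ in $\mathbb H^2$ by even $\tilde q\in C_c^\infty$, and take $k=k_0-\tilde q''$.

The left side of (2) is therefore at most $(1-2\eta)\nu_Ld_L$, while $\Lambda_w^2=(1-2\eta)^2$. Let $L\to\infty$ and $\eta\to0$. □

### Proof of Corollary 2.1

Part (a) follows from $N(\varepsilon)=O(\varepsilon^{-1/a})$ and $N(\varepsilon)=O(\log(1/\varepsilon))$, respectively.

For (b), apply the proof of Lemma 2.1 with $S=I_0$ and $y=X(v)$, and integrate over $v$. This gives $M_n\ge(\sigma^2/n)N(\sigma^2/n)$.

If (c) failed, Egorov's theorem would give a set $E$ of positive measure on which $\rho^+>0$ and $N(\sigma^2/n)D_{\sigma^2/n}\to0$ uniformly. This contradicts Theorem 2.1(b) with $w=1_E$. □

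### Proof of Theorem 4.1, part (a)

Put $\varepsilon=ch^a$. By (5), it suffices to show that

$$D_\varepsilon(S)/h\to\rho/\sin(\pi/a)\qquad\text{as }h\to0. \tag{11}$$

We obtain the high-frequency behaviour of $y$ by comparing it with its translates, as in the difference quotient method for elliptic equations (see Savaré, 1998).

The map $X(v)\mapsto\boldsymbol\delta_v$ identifies $H$ with $\mathcal H_{I_0}$, with equivalent norms $|\cdot|$ and $|\cdot|_0$. It identifies $X(\beta)$ with $\beta$. It also identifies $H_S$ with $\mathcal H_S$, because $C_c^\infty(A,B)$ is dense in $\mathcal H_S$ (McLean, 2000, Theorem 3.29).

Let $\zeta,\zeta'$ be bounded families in $H$, with $\zeta\to0$ weakly, and let $\chi$ be smooth. Then

$$\langle\zeta,\zeta'\rangle=\langle\zeta,\zeta'\rangle_0+o(1),\qquad\langle\chi\zeta,\zeta'\rangle=\langle\zeta,\chi\zeta'\rangle+o(1). \tag{12}$$

The first relation holds because $\Delta$ is compact. For the second, we may take $\chi$ compactly supported. The commutator of $\chi$ with $(1-\partial^2)^{-\alpha}$ then maps $\mathbb H^{-\alpha-1}$ into $\mathbb H^\alpha$, and $\mathcal H_{I_0}$ embeds compactly in $\mathbb H^{-\alpha-1}$.

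*Step 1: Increments live at the endpoints.* Define

$$y(s,t)=\tilde X_{[A+s,B+t]}(u),\qquad \xi_t^+=y(0,t)-y,\qquad \xi_s^-=y(s,0)-y .$$

Let $s,t,t'=O(h)$ with $t>t'$. By Pythagoras' theorem and total differentiability,

$$|y(s,t)-y(s,t')|^2=\rho^+(t-t')+o(h).$$

So $\zeta=h^{-1/2}(y(s,t)-y(s,t'))$ is bounded. It is supported in $[A+s,B+t]$ and orthogonal to $H_{[A+s,B+t']}$. Every weak limit point lies in $H_S$ and is orthogonal to $C_c^\infty(A,B)$. Hence $\zeta\to0$ weakly.

Let $\chi^+$ be smooth, equal to one near $B$ and to zero near $A$. Put $\chi^-=1-\chi^+$. For small $h$, $(\chi^-)^2\zeta\in H_{[A+s,B+t']}$. By (12),

$$|\chi^-\zeta|^2=\langle\zeta,(\chi^-)^2\zeta\rangle+o(1)=o(1).$$

The same statements hold for increments in $s$, with the signs $+$ and $-$ exchanged. Using (12) again,

$$\langle\xi_t^+,\xi_s^-\rangle=\langle\chi^+\xi_t^+,\xi_s^-\rangle+o(h)=\langle\xi_t^+,\chi^+\xi_s^-\rangle+o(h)=o(h).$$

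*Step 2: Increments are translations.* Let $t\to0$. By A4, uniformly over unit vectors $\beta\in H_S$,

$$\langle\tau_t(\boldsymbol\delta_u-y),\tau_t\beta\rangle=\langle\boldsymbol\delta_u-y,\beta\rangle+o(|t|^{1/2})=o(|t|^{1/2}).$$

Also $|\boldsymbol\delta_{u+t}-\boldsymbol\delta_u|=o(|t|^{1/2})$, because $a>2$. Projecting onto $H_{S+t}$, which contains $\tau_ty$, gives

$$\tau_ty=y(t,t)+o(|t|^{1/2}).$$

Put $y^\pm=\chi^\pm y$. Then $\tau_ty^\pm-y^\pm=\chi^\pm(\tau_ty-y)+O(|t|)$. Split $y(t,t)-y$ at $y(0,t)$ for the sign $+$, and at $y(t,0)$ for the sign $-$. Step 1 yields

$$\tau_ty^\pm-y^\pm=\xi_t^\pm+o(|t|^{1/2}). \tag{13}$$

*Step 3: Filters.* For a function $m$ with $m(-\omega)=\overline{m(\omega)}$, let $\mathcal F_h[m]$ be the distribution with Fourier transform

$$m(h\omega)\hat y^+(\omega)+m(-h\omega)\hat y^-(\omega).$$

Suppose that $|m_h(\omega)|\le C\min(1,h+|\omega|)$ and that $m_h\to m$ locally uniformly on $\mathbb R\setminus\{0\}$, with $m$ continuous. We claim that

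$$h^{-1}\big|\mathcal F_h[m_h]\big|_0^2\to\frac\rho{2\pi}\int\frac{|m|^2}{\omega^2}d\omega. \tag{14}$$

By (12), (13) and Step 1, $h^{-1}|\tau_{ht}y^\pm-y^\pm|_0^2\to\rho^\pm|t|$. Translation invariance and polarization give

$$h^{-1}\langle\tau_{ht}y^\pm-y^\pm,\tau_{ht'}y^\pm-y^\pm\rangle_0\to\frac{\rho^\pm}{2\pi}\int\frac{(e^{-i\omega t}-1)(e^{i\omega t'}-1)}{\omega^2}d\omega .$$

The corresponding products between $y^+$ and $y^-$ tend to zero. Moreover, $|\tau_ty^\pm-y^\pm|_0^2\le C|t|$ for all real $t$.

Let $k$ be a real Schwartz function with $\int k=0$. Integrating these limits against $k(t)k(t')$ proves (14) for $m_h=m=\hat k$.

For the general case, average the bound $C|t|$ over $t\in[0,2/x]$. This shows that the measures $|\hat y^\pm|^2f\,d\omega$ give mass at most $C/x$ to $\{|\omega|>x\}$. Consequently, the frequencies with $|h\omega|\notin[1/L,L]$ contribute at most $C(h+1/L)$ to the left side of (14). Cut $m_h$ off smoothly outside $1/L\le|\omega|\le L$, and approximate the resulting limit uniformly by smooth functions with compact support away from zero. These are of the form $\hat k$. Letting $L\to\infty$ proves (14).

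Let $D^0$ denote (4) with $|\cdot|_0$ in place of $|\cdot|$ and with the same $y$. Put $r=(1+|\omega|^a)^{-1}$. Integration by parts gives

$$-\frac1{2\pi}\int\frac{\log r}{\omega^2}d\omega=\frac a\pi\int_0^\infty\frac{\omega^{a-2}}{1+\omega^a}d\omega=\frac1{\sin(\pi/a)}. \tag{15}$$

*Step 4: Upper bound.* Let $k\in C_c^\infty(0,\infty)$ with $\int k=1$. Define

$$\beta=\int k(t)\big(\tau_{-ht}y^++\tau_{ht}y^-\big)\,dt=\mathcal F_h[\hat k(-\cdot)].$$

Both pieces of $y$ are shifted inward. For small $h$, $\beta$ is therefore a smooth function supported in $S$. Furthermore,

$$y-\beta=\mathcal F_h[1-\hat k(-\cdot)],\qquad \varepsilon\|\beta\|^2=\big|\mathcal F_h[(h^2+\omega^2)^{\alpha/2}\hat k(-\omega)]\big|_0^2 .$$

Since $\alpha>1$, (14) applies to both terms. Thus

$$\limsup D^0/h\le\frac\rho{2\pi}\int\frac{|1-\hat k|^2+|\omega|^a|\hat k|^2}{\omega^2}d\omega .$$

Let $\Psi$ be the function of Lemma A.1 with $|\Psi|^2=r$. At $\hat k=\Psi$, the right side equals $\rho/\sin(\pi/a)$, by that lemma and (15).

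Admissible kernels approach this value. Fix one such kernel $k_0$. Then $(\Psi-\hat k_0)/(i\omega)=\hat q$ for a function $q\in\mathbb H^\alpha(\mathbb R)$ supported in $[0,\infty)$. Approximate $q$ in $\mathbb H^\alpha$ by $\tilde q\in C_c^\infty(0,\infty)$, and take $k=k_0+\tilde q'$.

*Step 5: Lower bound.* Suppose that $z$ is orthogonal to $\mathcal H_S$ in $\langle\cdot,\cdot\rangle_0$, and put $x=y+z$. Enlarging the set of competitors gives

$$D^0+|z|_0^2\ge\min_{\beta\in L^2(\mathbb R)}\big\{|x-\beta|_0^2+\varepsilon\|\beta\|^2\big\}=\frac1{2\pi}\int\frac{\varepsilon}{\varepsilon+f}|\hat x|^2f\,d\omega. \tag{16}$$

For a real $\psi\in C_c^\infty(0,\infty)$, put

$$z'=-\int\psi'(t)\big(\xi_{ht}^++\xi_{-ht}^-\big)\,dt .$$

This vector is orthogonal to $H_S$ in $\langle\cdot,\cdot\rangle$, and $z'/\sqrt h$ is bounded and tends weakly to zero. Since $\Delta$ is compact, its $\langle\cdot,\cdot\rangle_0$ projection onto $\mathcal H_S$ is $o(\sqrt h)$. Let $z$ be $z'$ minus this projection.

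With $\Phi=1-i\omega\hat\psi$, (13) gives

$$z=\mathcal F_h[\Phi-1]+o(\sqrt h),\qquad x=\mathcal F_h[\Phi]+o(\sqrt h).$$

Apply (14) to $\Phi-1$ and to $m_h=\Phi\cdot\big(1+(h^2+\omega^2)^{-\alpha}\big)^{-1/2}$. Then (16) yields

$$\liminf D^0/h\ge\rho\Big(\frac1{2\pi}\int\frac{(1-r)|\Phi|^2}{\omega^2}d\omega-\|\psi\|^2\Big).$$

The right side is continuous in $\psi\in L^2(0,\infty)$. Use Lemma A.1 with $m=\min(1/r,L)$, where $L>1$. Since $rm\le1$, the right side becomes

$$\frac\rho{2\pi}\int\frac{1-rm+\log m}{\omega^2}d\omega\ge\frac\rho{2\pi}\int\frac{\log m}{\omega^2}d\omega .$$

By (15), this tends to $\rho/\sin(\pi/a)$ as $L\to\infty$.

*Step 6: Return to the original norm.* By Step 4 and equivalence of the norms, both $D^0$ and $D_\varepsilon(S)$ are $O(h)$. Let $\beta$ be the minimizer of either problem, and let $\varphi\in L^2(S)$. By the normal equations, the corresponding inner product of $y-\beta$ with $\varphi$ equals

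$$\varepsilon\int\beta\varphi=O(\sqrt{\varepsilon h}).$$

Hence $(y-\beta)/\sqrt h$ is bounded and tends weakly to zero in $H_S$. By (12), $|y-\beta|^2=|y-\beta|_0^2+o(h)$. Inserting each minimizer into the other problem gives $D_\varepsilon(S)=D^0+o(h)$. This proves (11). □

### Proof of Theorem 4.1, part (b)

Let $\mathfrak m$ be the finite measure with masses $\lambda_k^S\tilde\phi_k(u)^2$ at the points $\lambda_k^S$. By (4) and (11),

$$\int\frac{d\mathfrak m(\lambda)}{\lambda+\varepsilon}=\Big(\frac{\rho\,c^{-1/a}}{\sin(\pi/a)}+o(1)\Big)\varepsilon^{1/a-1}.$$

The left side is an iterated Laplace transform. We apply Karamata's Tauberian theorem twice (Feller, 1971, Section XIII.5) and use $\Gamma(1-1/a)\Gamma(1+1/a)=(\pi/a)/\sin(\pi/a)$. This gives

$$\mathfrak m([0,\lambda])=\big(a\rho/\pi+o(1)\big)(\lambda/c)^{1/a},\qquad\lambda\to0 .$$

For $\rho=0$, this follows directly from $\mathfrak m([0,\lambda])\le2D_\lambda(S)$.

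If $\Delta=0$, then $\lambda_k^S\sim c\,((B-A)/(\pi k))^a$ (Widom, 1963). The same holds under A4 by the min–max principle, since for each $\eta>0$ we have $|\langle\Delta\beta,\beta\rangle_0|\le\eta|\beta|_0^2$ on a subspace of finite codimension.

The truncation error lies between $\mathfrak m([0,\lambda_{K+1}^S))$ and $\mathfrak m([0,\lambda_{K+1}^S])$. This proves (b). □

### Proof of Theorem 4.2

Given the training sample, $\hat X(u)$ is a linear procedure. Hence $\hat R\ge R_n(S)$.

Condition on the training intervals. The number $T'$ of usable curves satisfies $T/T'=O_p(1)$. Their pairs $(Z_t,V_t)$ are i.i.d., and $Z_t$ has the same law as $Z$. Let $(Z,V)$ be a generic pair and $\Sigma=\mathbb E(ZZ^\top)$. Let $\theta_y$ and $\theta_V$ be the population least squares coefficients of $y$ and of $V$ on $Z$. By orthogonality,

$$\hat R=\min_\theta\mathbb E(y-\theta^\top Z)^2+\|\Sigma^{1/2}(\hat\theta-\theta_y)\|^2 .$$

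Both $X(u)-y$ and the measurement error in $V$ are uncorrelated with $Z$. The remaining part of $V-y$ is $X(U^*)-X(u)$, where $U^*$ is the selected design point, or $-X(u)$ on the exponentially unlikely event that there is none. By A3, its mean square is $O(1/n)$. Therefore

$$\|\Sigma^{1/2}(\theta_V-\theta_y)\|^2=O(1/n).$$

We use the following consequence of Oliveira (2016, Theorem 1.1). For $T'$ i.i.d. vectors in $\mathbb R^d$ satisfying the moment inequality of Lemma A.2(b), with $d/T'\to0$, the sample second moment matrix is at least $\Sigma/2$ with probability tending to one. On that event,

$$\|\Sigma^{1/2}(\hat\theta-\theta_V)\|\le2\Big\|\frac1{T'}\sum_t\Sigma^{-1/2}Z_t\,(V_t-\theta_V^\top Z_t)\Big\| .$$

The summands are centered. By Lemma A.2(b), the residual and each coordinate of $\Sigma^{-1/2}Z$ have bounded fourth moments. So the right side has mean square at most $Cd/T'=O_p(T^{-1/2})$. We conclude that

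$$\hat R=\min_\theta\mathbb E(y-\theta^\top Z)^2+O_p(T^{-1/2}+n^{-1}).$$

If $T/n^{2/a}\to\infty$, then $K^{-a}\le n^{-a/2}+T^{-a/2}=o(1/n)$. Lemmas A.2(a) and 2.1 now give part (a).

Under the assumptions of part (b), (11) gives

$$D_{1/n+K^{-a}}(S)=O(n^{-1/a}+K^{-1})=O(n^{-1/a}+T^{-1/2}).$$

With Lemma A.2(a), this proves the rate. Finally, $T/n^{2/a}\to\infty$ implies $T^{-1/2}=o(n^{-1/a})$. The exact first-order term then follows from part (a) and Theorem 4.1(a). □
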